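\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\NW}{\mathbf{NW}}
\newcommand{\cgeq}{\succcurlyeq}
\newcommand{\cleq}{\preccurlyeq}
\newcommand{\ax}[1]{\textbf{A#1}}

\begin{document}
\title{The Choquet integral on 2-dimensional heterogeneous product sets:
a corrected representation theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, and a correction, of Timonin's theorem on representing
a preference on $X_1\times X_2$ by a Choquet integral when the two factors are
not comparable in advance. We work under his nine axioms and his three standing
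assumptions: no duplicate levels, order density and closedness. The axioms cover
the product by two regions. If both coordinates are essential on both regions,
the representation exists as claimed. Otherwise it may fail to exist, as two
examples show, and we give a separability and Archimedean condition that is
necessary and sufficient. We also prove the original uniqueness claims, apart
from two that are false: uniqueness of the capacity in the additive case, and an
equality at one corner point for the minimum and the maximum. The proof first
builds a utility on the indifference classes. Commensurateness of the criteria
then comes from one linear equation.
\end{abstract}

\section{Introduction}

Rank-dependent models let the weight of an outcome depend on how it compares
with the other outcomes of the same act. They go back to \citet{quiggin},
\citet{gilboa} and \citet{schmeidler}. Their classical foundations, such as those
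of \citet{wakker} and \citet{kobberling}, use one outcome set for all states, so
that the ranking is available from the start. In multiattribute utility theory
(MAUT) each criterion has its own set of levels, and a ranking across criteria
has to be extracted from the preference.

\citet{timonin15} proposed axioms that do this for two criteria, and
\citet{timonin16} extended the approach to $n$ criteria. We know of no other
route to the result. The two-dimensional proof takes twenty-six lemmas and five
auxiliary theorems. It represents the preference additively on each of two
regions. It then matches the value functions along the common boundary by
following standard sequences through both regions, changing direction when a
sequence leaves the domain. After a study of extreme points, it shows that the
resulting function orders points from different regions correctly.

We reverse the last steps. The two additive representations are viewed as
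functions of the indifference class, and are shown to be affinely related. They
therefore merge into a single utility. On the common boundary this utility has two
linear expressions, and equating them gives commensurateness. One elementary lemma
supplies all the affine relations that are needed, also when one region has an
inessential coordinate. One continuity lemma deals with the extreme points. There
are six lemmas in all. The only results quoted are the classical additive
representation theorem for a full product and Cantor's theorem on dense orders.

The original statement cannot be proved word for word. When a coordinate is
inessential on one of the regions, its hypotheses do not guarantee real-valued
value functions. Theorem~\ref{th:main} keeps those hypotheses and adds a condition
that is necessary as well as sufficient, so it covers every case in which the
original existence claim is true. Two uniqueness claims also need amending.
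Section~\ref{sec:changes} lists the changes and gives counterexamples.

Axioms \ax1--\ax9 and the two regions are Timonin's. The gluing of cones in
Lemma~\ref{lm:add} is the method of \citet{wakker}, which Timonin also follows.
The idea of comparing local additive representations through indifference classes
is found, in a topological setting, in \citet{chateauneuf}. Additive
representations on comonotonic cones are combined in \citet{bleichrodt}.
Lemma~\ref{lm:affine} is a form of the usual argument for Jensen's equation.

Section~\ref{sec:choquet} recalls the model and Section~\ref{sec:axioms} the
axioms. The theorem is stated in Section~\ref{sec:theorem} and interpreted in
Section~\ref{sec:appl}. The Appendix contains the proof.

\section{The Choquet integral for two criteria}
\label{sec:choquet}

A normalized capacity $\nu$ on $\{1,2\}$ is determined by two numbers in $[0,1]$,
namely $\alpha=\nu(\{1\})$ and $\beta=1-\nu(\{2\})$. Its Choquet integral is
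\[
C_\nu(s,t)=\begin{cases}\alpha s+(1-\alpha)t,& s\ge t,\\
\beta s+(1-\beta)t,& s\le t.\end{cases}
\]

\subsection{The model}

Let $\cgeq$ be a relation on $X=X_1\times X_2$. We write $ap$ for $(a,p)$. A
\emph{representation} consists of a capacity $\nu$ and value functions
$f_i:X_i\to\mathbb R$ such that
\begin{equation}\label{eq:repr}
x\cgeq y\iff C_\nu(f_1(x_1),f_2(x_2))\ge C_\nu(f_1(y_1),f_2(y_2))
\qquad(x,y\in X).
\end{equation}

\subsection{Properties of the integral}

The function $C_\nu$ is continuous and nondecreasing, and it commutes with
increasing affine maps applied to both arguments. It is additive when
$\alpha=\beta$. It is the minimum when $(\alpha,\beta)=(0,1)$ and the maximum
when $(\alpha,\beta)=(1,0)$.

\section{Axioms}
\label{sec:axioms}

\begin{definition}
\emph{Triple cancellation} holds on a set if, for points of that set,
\begin{equation}\label{eq:tc}
ap\cleq bq,\quad ar\cgeq bs,\quad cp\cgeq dq\quad\Longrightarrow\quad cr\cgeq ds.
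\end{equation}
Coordinate $i$ is \emph{essential} on a set if the set contains points $x\succ y$
that differ only in coordinate $i$.
\end{definition}

Taking $a=b$, $p=q$ and $r=s$ in \eqref{eq:tc} gives \emph{independence}:
$cp\cgeq dp$ implies $cr\cgeq dr$. The same holds for the other coordinate.

\begin{itemize}
\item[\ax1.] $\cgeq$ is a weak order.
\item[\ax2.] If $ap\succ bp$, then $aq\cgeq bq$ for every $q$. Likewise for
coordinate 2.
\end{itemize}

Write $a\ge b$ if $ap\cgeq bp$ for all $p$, and order $X_2$ in the same way. We
make the first two standing assumptions of \citet{timonin15}.

\paragraph{Structural assumption.} These orders are antisymmetric. Thus each $X_i$
is linearly ordered, and $a>b$ means that $ap\succ bp$ for some $p$.

\paragraph{Order density.} If $x\succ y$, then $x\succ z\succ y$ for some $z$.

\medskip
Let $X_i^\circ$ be $X_i$ without its least and greatest elements, if it has any.
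Elements of $X_i^\circ$ and of $X^\circ=X_1^\circ\times X_2^\circ$ are called
\emph{interior}. The \emph{cones} at $z$ are
\[
\SE_z=\{x:x_1\ge z_1,\ x_2\le z_2\},\qquad \NW_z=\{x:x_1\le z_1,\ x_2\ge z_2\}.
\]
A cone is \emph{proper} if each of its two factors has more than one element.

\begin{itemize}
\item[\ax3.] For every $z$, triple cancellation holds on $\SE_z$ or on $\NW_z$.
\end{itemize}

\begin{definition}\label{def:regions}
The \emph{region} $\SE$ consists of the points $x$ such that
\begin{itemize}[nosep]
\item $x$ lies in a proper cone $\SE_z$ on which triple cancellation holds, or
\item $\SE_x$ is not proper, and triple cancellation fails on $\NW_y$ for all
$y\in\SE_x\setminus\{x\}$.
\end{itemize}
The region $\NW$ is defined by exchanging the two kinds of cone. Put
$\Theta=\SE\cap\NW$.
\end{definition}

A \emph{standard sequence} on $X_1$ is a strictly monotone sequence $(a_k)$ with
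$a_kp\sim a_{k+1}q$ for fixed $p\ne q$. Its \emph{points} are the $a_kp$ and
$a_kq$. Standard sequences on $X_2$ are defined similarly. Each of \ax5, \ax6 and
\ax8 below is also assumed with the coordinates exchanged.

\begin{itemize}
\item[\ax4.] Implication \eqref{eq:tc} holds in each of these situations:
\begin{enumerate}[label=\alph*),nosep]
\item all eight points lie in one region;
\item $ap,bq,ar,bs$ lie in a region on which coordinate 2 is essential, and
$cp,dq,cr,ds$ lie in the other;
\item $ap,bq,cp,dq$ lie in a region on which coordinate 1 is essential, and
$ar,bs,cr,ds$ lie in the other.
\end{enumerate}
\item[\ax5.] Suppose that $ap\cleq bq$, $cp\cgeq dq$, $ea'\cgeq fb'$ and
\[
ay_0\sim x_0a',\qquad by_0\sim x_0b',\qquad cy_1\sim x_1c',\qquad dy_1\sim x_1d'.
\]
Then $ec'\cgeq fd'$, provided that each of the quadruples
\[
\{ap,bq,cp,dq\},\ \ \{ay_0,by_0,cy_1,dy_1\},\ \
\{x_0a',x_0b',x_1c',x_1d'\},\ \ \{ea',fb',ec',fd'\}
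\]
lies in a region, with coordinate 1 essential on the region of the first and
coordinate 2 essential on the region of the third.
\item[\ax6.] If $ap,bp,cp,dp$ lie in one region, $ap\succ bp$, and $cq\succ dq$
for some $q$, then $cp\succ dp$.
\item[\ax7.] Both coordinates are essential on $X$.
\item[\ax8.] (Restricted solvability.) If $ap\cgeq y\cgeq bp$, then $cp\sim y$
for some $c$.
\item[\ax9.] If $z\in\SE$, every bounded standard sequence with points in $\SE_z$
is finite. Likewise for $\NW$.
\end{itemize}

The third standing assumption concerns \emph{lines}, that is, rows
$X_1\times\{p\}$ and columns $\{a\}\times X_2$.

\paragraph{Closedness.} A line that contains a point outside $\SE$ and a point
outside $\NW$ also contains a point of $\Theta$.

\subsection{Discussion of the axioms}

These are the hypotheses of \citet{timonin15}. Closedness is introduced there as
an extension of $X$ and is then used as an assumption; we also assume it. We have
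corrected evident misprints. In Definition~8 of that paper the first clause for
$\NW$ repeats the one for $\SE$, and the second clauses have the subscript $x$ in
place of $y$. In its \ax4(c), the points $cp,dq$ are listed twice. Our reading is
the one used in its proofs.

The following condition is not among the original hypotheses.

\begin{itemize}
\item[\ax{10}.]
\begin{enumerate}[label=\alph*),nosep]
\item There is a countable $D\subset X$ such that, whenever $x\succ y$, we have
$x\succ z\succ y$ for some $z\in D$.
\item Fix $a,b,c,d\in X_i$ with $c\ne d$. Consider the standard sequences that
begin with $c,d$, stay between $a$ and $b$, and have all their points in
$X^\circ\setminus\NW$ or all in $X^\circ\setminus\SE$. Their lengths have a
common finite bound.
\end{enumerate}
\end{itemize}

Part (b) is a uniform version of \ax9: the bound must not depend on the cone that
contains the sequence.

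\section{Representation theorem}
\label{sec:theorem}

\begin{theorem}\label{th:main}
Assume \ax1--\ax9, the structural assumption, order density and closedness. If
both coordinates are essential on both regions, then $\cgeq$ has a representation
\eqref{eq:repr}. In general, it has one if and only if \ax{10} holds.

When a representation exists, $(\nu,f_1,f_2)$ can be chosen with the following
properties. Unless $\nu$ is additive, every representation has the capacity $\nu$.
If $(\nu,g_1,g_2)$ is any representation, then $f_i=\psi_i\circ g_i$ with $\psi_i$
strictly increasing, and the following hold for some $\kappa>0$ and real
$\gamma,\gamma_1,\gamma_2$.
\begin{enumerate}
\item If $\nu(\{1\})+\nu(\{2\})=1$, then $g_i=\kappa f_i+\gamma_i$.
\item If $\nu(\{1\}),\nu(\{2\})\in(0,1)$ and their sum is not $1$, then
$g_i=\kappa f_i+\gamma$.
\item If $\nu(\{2\})\in(0,1)$ and $\nu(\{1\})\in\{0,1\}$, then
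$g_i(x_i)=\kappa f_i(x_i)+\gamma$ for all $x$ with $f_1(x_1)<\sup f_2$ and
$f_2(x_2)>\inf f_1$.
\item If $\nu(\{1\})\in(0,1)$ and $\nu(\{2\})\in\{0,1\}$, then
$g_i(x_i)=\kappa f_i(x_i)+\gamma$ for all $x$ with $f_2(x_2)<\sup f_1$ and
$f_1(x_1)>\inf f_2$.
\item If $C_\nu$ is the minimum (the maximum), then
$f_1(x_1)=f_2(x_2)\iff g_1(x_1)=g_2(x_2)$, except possibly when both coordinates
of $x$ are greatest (least).
\end{enumerate}
\end{theorem}

\subsection{The corrections are unavoidable}
\label{sec:changes}

Theorem~1 of \citet{timonin15} claims more in three respects. It asserts existence
without \ax{10}, it asserts that $\nu$ is always unique, and it has no exception in
part~5. The second claim fails for $x_1+x_2$ on $\mathbb R^2$, where any additive
capacity with positive weights will do after rescaling the value functions. The
other two claims fail by the following examples.

\begin{example}\label{ex:mixed}
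Let $X_1=\mathbb R\cup\{-\infty\}$ and $X_2=\mathbb R$, and order $X$ by
$\max\{p,(a+p)/2\}$. For every $n$, the sequence $0,-1,\dots,-n$ is standard with
$p=-n-2$ and $q=-n-1$. It stays between $-\infty$ and $0$, and its points are
interior and outside $\NW$. So \ax{10}(b) fails and there is no representation.
Note that \ax{10}(a) holds. A separability clause, such as the one added in
\citet{timonin16}, is therefore not enough to repair the statement.
\end{example}

\begin{example}\label{ex:min}
Let $L$ be a densely ordered set, and order $L\times L$ by $\min\{a,p\}$. If $L$
is the lexicographic plane, \ax{10}(a) fails and there is no representation. If
$L=[0,1]$, we may take both value functions to be the identity, and we may then
raise $f_1(1)$ to $2$ without changing the minimum. So the exception in part~5 is
needed.
\end{example}

Both examples satisfy all the original hypotheses. A cone that contains a
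nontrivial square $[a,p]^2$ violates independence, because one row of the square
is constant in preference and another is not. A cone within $\{a\ge p\}$ or within
$\{a\le p\}$ satisfies triple cancellation. It follows that $\SE=\{a\ge p\}$ and
$\NW=\{a\le p\}$. Each instance of \ax4--\ax6 involves finitely many points. These
can be moved into $\mathbb R^2$ without changing their preferences or regions, and
there the axioms follow by subtracting linear inequalities. As for \ax9, the only
standard sequences inside a region occur in $\SE$ in Example~\ref{ex:mixed}, and
they are arithmetic progressions. The coordinates of a cone $\SE_z$ with $z\in\SE$
are real, with $a\ge z_1>-\infty$, so a bounded progression in it is finite. The
other hypotheses are immediate.

\section{Applications}
\label{sec:appl}

Suppose that the hypotheses of Theorem~\ref{th:main} hold and that the preference
has a representation but no additive one. By parts 2--5 and by \eqref{eq:sides}
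and \eqref{eq:g} below, the sign of $f_1(x_1)-f_2(x_2)$ at an interior point is the
same in all representations. This is the property on which the applications in
\citet{timonin15} rest. It gives a meaning to comparisons of interior levels across
two criteria, two states or two individuals.

\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}

Throughout, we assume \ax1--\ax9 and the three standing assumptions. Axiom \ax{10}
is used only where it is named.

\section{Outline of the proof}

\begin{enumerate}[nosep]
\item Represent $\cgeq$ additively on a region with two essential coordinates
(Section~\ref{sec:add}).
\item Settle two special cases directly (Section~\ref{sec:special}).
\item Merge the representations of the two regions into one utility
(Section~\ref{sec:align}).
\item Read off the Choquet form from the values of this utility on $\Theta$
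(Section~\ref{sec:theta}).
\item Extend the representation to all of $X$ (Section~\ref{sec:extend}).
\item Prove uniqueness and the necessity of \ax{10} (Sections~\ref{sec:uniq}
and~\ref{sec:nec}).
\end{enumerate}

The hypotheses and the conclusions are invariant under two symmetries: exchanging
the coordinates, and reversing $\cgeq$. Each of them exchanges $\SE$ and $\NW$. The
second replaces $f_i$ by $-f_i$ and exchanges $\alpha$ and $\beta$.

\section{Technical lemmas}

We use the classical additive representation theorem \citep[Chapter~6]{klst}, in
its triple cancellation form \citep[see][]{wakker}.

\begin{theoremA}
Let a weak order on a product of two sets satisfy restricted solvability, with
both coordinates essential. It is represented by a real function $u_1+u_2$ if and
only if triple cancellation holds and every bounded standard sequence is finite.
The pair $(u_1,u_2)$ is unique up to a common positive factor and two additive
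constants.
\end{theoremA}

Linearly ordered sets carry the order topology. A \emph{scale} on such a set is a
strictly increasing real function whose range is a dense subset of an interval.
Scales are continuous. Two scales on intersecting intervals that agree on the
intersection combine into a scale. By Cantor's theorem, a countable dense order
without endpoints is isomorphic to $\mathbb Q\cap(0,1)$. Extending the isomorphism
by suprema, we see that \ax{10}(a) yields a bounded scale on the ordered set
$X/{\sim}$ of indifference classes.

\begin{lemma}\label{lm:regions}
\begin{enumerate}[label=(\alph*),nosep]
\item $X=\SE\cup\NW$. If $x\in\SE$ then $\SE_x\subset\SE$, and likewise for $\NW$.
\item If $x\in\SE$ and $y\in\NW$, some point of $\Theta$ lies coordinatewise
between $x$ and $y$.
\item If coordinate $i$ is essential on a region, then within that region the
preference is strictly increasing in coordinate $i$.
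\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inclusions are immediate from Definition~\ref{def:regions}. If both cones
at $x$ are proper, $x$ lies in a region by \ax3. Suppose instead that, say, $\SE_x$
is not proper and $x\notin\SE$. Then triple cancellation holds on $\NW_y$ for some
$y\in\SE_x\setminus\{x\}$. This cone is proper and contains $x$, so $x\in\NW$.

(b) The corner $x_1y_2$ lies in one of the regions, so we may assume that $x$ and
$y$ are on one line. If neither is in $\Theta$, closedness gives a point of
$\Theta$ on that line. By (a), it lies between them.

(c) Take $i=1$ and the region $\SE$. Let $ap\succ bp$ in $\SE$, and let $c>d$ with
$cq,dq\in\SE$. Put $e=\max\{b,d\}$ and choose $e'>e$. The points $ep,e'p,eq,e'q$
lie in $\SE$. Now \ax6 gives $e'p\succ ep$, independence (from \ax4(a)) gives
$e'q\succ eq$, and \ax6 gives $cq\succ dq$.
\end{proof}

By \ax8 and monotonicity, a segment of a line meets every indifference class between
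those of its ends. We refer to this as \emph{solvability}. With order density it
shows that each $X_i$ is densely ordered. Hence $X^\circ$ is dense in $X$.

\begin{lemma}\label{lm:cont}
The sets $\{x:x\succ y\}$ and $\{x:x\prec y\}$ are open. If $F:X\to\mathbb R$ is
continuous, has range dense in an interval, and represents $\cgeq$ on $X^\circ$,
then it represents $\cgeq$ on $X$.
\end{lemma}

\begin{proof}
Let $ap\succ y$. Unless $a$ is least, order density and solvability give $b<a$ with
$bp\succ y$. Lower the second coordinate in the same way. The points above the
resulting point in both coordinates form a neighbourhood of $ap$ and are preferred
to $y$. So the first set is open, and the second is open by symmetry.

Let $x\succ y$. By openness and density there are interior $s,t$ with
$x\succ s\succ t\succ y$. Since $x$ is a limit of interior points preferred to $s$,
we have $F(x)\ge F(s)$. Similarly $F(t)\ge F(y)$, so $F(x)>F(y)$. Conversely, let
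$F(x)>F(y)$. There are interior $s,t$ with $F(x)>F(s)>F(t)>F(y)$, and the same
limit argument gives $x\cgeq s\succ t\cgeq y$.
\end{proof}

Let $u,v$ be scales on the same set. An \emph{$\eta$-reversal} consists of elements
$a>b$ and $c>d$ with
\[
u(a)-u(b)<u(c)-u(d)<\eta,\qquad v(c)-v(d)<v(a)-v(b)<\eta .
\]

\begin{lemma}\label{lm:affine}
If each closed interval $[y,y']$ is free of $\eta$-reversals for some $\eta>0$, then
$v$ is an increasing affine function of $u$.
\end{lemma}

\begin{proof}
It suffices to treat one nontrivial closed interval. There $v=h\circ u$, where $h$
is an increasing homeomorphism between compact real intervals. Cut the domain of
$h$ into $n$ equal parts, with $n$ so large that the parts and their images are
shorter than $\eta$. Suppose that one part has a longer image than another. Shrink
the first slightly, and the second still less, so that their endpoints are values
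of $u$. This gives an $\eta$-reversal. Hence the $n$ images have equal length, for
every large $n$. By continuity $h$ is affine.
\end{proof}

A \emph{box} is a product of two nontrivial closed intervals. Suppose that a sum of
scales $u_1+u_2$ represents $\cgeq$ on a box $I\times J$, and let $\ell$ be the
length of the range of $u_2$ on $J$. For $a,b,c,d\in I$,
\begin{equation}\label{eq:rod}
0<u_1(a)-u_1(b)<u_1(c)-u_1(d)<\ell\ \Longrightarrow\
ap\prec bq\text{ and }cp\succ dq\text{ for some }p,q\in J.
\end{equation}
Indeed, choose $u_2(q)-u_2(p)$ strictly between the two differences.

\section{Additive scales on a region}
\label{sec:add}

\begin{lemma}\label{lm:add}
Let both coordinates be essential on $\SE$, and let $\SE$ contain an interior point.
On the union of the proper cones $\SE_x$, $x\in\SE$, the relation $\cgeq$ is
represented by $u_1+u_2$, where $u_i$ is a scale on the $i$th projection of the
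union. The same holds for $\NW$.
\end{lemma}

\begin{proof}
Theorem~A applies to each of these cones, by \ax4(a), \ax9, solvability and
Lemma~\ref{lm:regions}(c). A finite intersection of such cones is again one. Fix one
cone, and normalize the representation on every other cone so that the two agree,
summand by summand, on their intersection. Any two normalized representations agree
on a triple intersection. By uniqueness they agree wherever both are defined. This
defines strictly increasing functions $u_1,u_2$. Two points of the union either lie
in a common cone, or one exceeds the other in both coordinates. In the second case,
passing through their south-east corner shows that the larger point is strictly
preferred. So $u_1+u_2$ represents $\cgeq$ on the union.

Let $a<b$ be in the domain of $u_1$, and take a box $[a,b]\times J$ in one of the
cones. As $J$ is densely ordered, it contains $p<q$ with
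$\varepsilon=u_2(q)-u_2(p)$ arbitrarily small. If $c\ge a$ and
$u_1(c)+\varepsilon\le u_1(b)$, then $cp\cleq cq\cleq bp$. Solvability gives $c'$
with $c'p\sim cq$, that is, $u_1(c')=u_1(c)+\varepsilon$. So $u_1$ takes all the
values $u_1(a)+n\varepsilon$ up to $u_1(b)$, and is a scale. The same argument
applies to $u_2$.
\end{proof}

\section{Two special cases}
\label{sec:special}

\subsection{$\Theta$ has no interior point}

By Lemma~\ref{lm:regions}(b) one region, say $\NW$, has no interior point. Every
point $x$ with an interior coordinate then lies in $\SE$. Otherwise
Lemma~\ref{lm:regions}(b), applied to $x$ and an interior point on the same line,
would give an interior point of $\Theta$. It follows that both coordinates are
essential on $\SE$, and that the cones of Lemma~\ref{lm:add} cover $X^\circ$ and
project onto $X_1$ and $X_2$. By Lemma~\ref{lm:cont}, $u_1+u_2$ represents $\cgeq$
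on $X$. Take $f_i=u_i$ and $\alpha=\beta=\frac12$.

From now on, fix an interior point $z\in\Theta$.

\subsection{Neither region has two essential coordinates}
\label{sec:minmax}

Each coordinate is essential on some region, since by Lemma~\ref{lm:regions}(b) a
segment splits into at most two segments, each within a region. Reversing $\cgeq$
if necessary, we may therefore assume that the preference is constant along rows in
$\SE$ and along columns in $\NW$. By \ax{10}(a), a bounded function $U$ represents
$\cgeq$. Put
\[
f_1(a)=\sup_p U(ap),\qquad f_2(p)=\sup_a U(ap).
\]
If $ap\in\SE$, then $U$ is constant to the right of $ap$, so
$U(ap)=f_2(p)\le f_1(a)$. If $ap\in\NW$, then likewise $U(ap)=f_1(a)\le f_2(p)$.
Hence $U=\min\{f_1,f_2\}$.

\section{Aligning the two regions}
\label{sec:align}

In the remaining case we may assume that both coordinates are essential on $\SE$.
Choose interior $b>z_1$ and $q>z_2$. Then $bz_2\in\SE$ and $z_1q\in\NW$. Apply
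Lemma~\ref{lm:regions}(b) to $bq$ and one of these two points. We obtain an interior
$w\in\Theta$ with $w\ne z$ and $w_i\ge z_i$. The path from $z$ to $w$ through
$w_1z_2\in\SE$ shows that $w\succ z$. The path through $z_1w_2\in\NW$ then shows
that some coordinate is essential on $\NW$. We may assume that coordinate 2 is:
otherwise apply both symmetries and exchange the names of $z$ and $w$.

We call the case \emph{cardinal} if coordinate 1 is also essential on $\NW$, and
\emph{mixed} if it is not. Let $K_1=X_1^\circ$. Let $K_2=X_2^\circ$ in the cardinal
case, and let $K_2$ be the second projection of $\SE\cap X^\circ$ in the mixed case.
Put
\[
K=K_1\times K_2,\qquad S=\SE\cap K,\qquad W=\NW\cap K .
\]
Lemma~\ref{lm:add} gives a representation $u=u_1+u_2$ on $S$. In the cardinal case
it also gives a representation $v=v_1+v_2$ on $W$.

In the mixed case $K_2$ is an initial interval of $X_2^\circ$, and we note three
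facts.
\begin{itemize}
\item \emph{Every line of $K$ meets $S$.} For rows this is the definition of $K_2$.
Given $a\in K_1$, take $b<a$ and $p$ with $ap\succ bp$. By Lemma~\ref{lm:cont} we may
take $p$ interior. Then $ap\notin\NW$, so $ap\in S$.
\item \emph{$K_2$ has no greatest element.} Let $ap\in S$, and take interior $b>a$
and $q>p$. Since $bp\succ ap$, we have $bp\notin\NW$. Either $bq\in\SE$, or
Lemma~\ref{lm:regions}(b) gives $br\in\Theta$ with $p<r\le q$.
\item \emph{The function $v=v_1+v_2$ with $v_1=0$ and $v_2=u_2$ represents $\cgeq$
on $W$.} Indeed, two points of $\NW$ can be moved to the left into a common column
without changing their classes, and Lemma~\ref{lm:regions}(c) applies there.
\end{itemize}
The two cases can now be treated together. In both, the $K_i$ are intervals without
endpoints, and $z,w\in K$. We normalize $u_i(z_i)=v_i(z_i)=0$.

Let $[S]$ and $[W]$ be the sets of indifference classes that meet $S$ and $W$. Any
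two points of $S$ are joined in $S$ by a path of two segments, through their
south-east corner. By solvability, this path meets every class between theirs. So
$[S]$ is an interval of $X/{\sim}$, and $u$ induces a scale on it. Using north-west
corners, we see likewise that $v$ induces a scale on the interval $[W]$.

\begin{lemma}\label{lm:global}
On $[S]\cap[W]$, $v$ is a positive multiple of $u$.
\end{lemma}

\begin{proof}
Both functions vanish on the class of $z$, so it is enough to check the hypothesis
of Lemma~\ref{lm:affine}. Let $H$ be a closed interval in $[S]\cap[W]$. Take a path
as above in $S$ that meets every class in $H$. Let $I\subset K_1$ be a closed
interval that starts at the least first coordinate on the path and ends strictly
beyond the greatest. From any point of the path we can move to the right, within $S$
and with first coordinate in $I$, so as to increase $u$ by at least a fixed positive
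amount. By solvability, for small $\eta$, any two classes in $H$ whose $u$-values
differ by less than $\eta$ have representatives on one row of $S$, with first
coordinates in $I$.

In the same way, moving upwards from a path in $W$, we find a closed interval
$J\subset K_2$ with the following property. For small $\eta$, any two classes in $H$
whose $v$-values differ by less than $\eta$ have representatives on one column of
$W$, with second coordinates in $J$.

There is a box $I\times J_0\subset S$. There is also a box $I_0\times J$ within a
single region, on which $\cgeq$ is represented by a sum of scales with second
summand $v_2$. In the cardinal case take it in $W$. In the mixed case take it in
$S$, which is possible because the row at the top of $J$ meets $S$.

Now suppose that $H$ contains an $\eta$-reversal, with $\eta$ small. Its four classes
have representatives
\[
ay_0\sim x_0a',\qquad by_0\sim x_0b',\qquad cy_1\sim x_1c',\qquad dy_1\sim x_1d',
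\]
with the left sides in $S$, the right sides in $W$, $a,b,c,d\in I$ and
$a',b',c',d'\in J$. Moreover,
\[
0<u_1(a)-u_1(b)<u_1(c)-u_1(d)<\eta,\qquad
0<v_2(c')-v_2(d')<v_2(a')-v_2(b')<\eta .
\]
Applying \eqref{eq:rod} in the two boxes, we get $ap\prec bq$ and $cp\succ dq$ in the
first, and $ea'\succ fb'$ and $ec'\prec fd'$ in the second. This contradicts \ax5.
\end{proof}

Rescale $v_1$ and $v_2$ by a common factor so that $u=v$ on $[S]\cap[W]$. The two
scales combine into one on $[S]\cup[W]$. We have thus obtained a function $U$ that
\emph{represents $\cgeq$ on all of $K$}, with $U=u$ on $S$ and $U=v$ on $W$.

Let $\Theta_i$ be the $i$th projection of $\Theta\cap K$. By
Lemma~\ref{lm:regions}(b), it is the intersection of the $i$th projections of $S$
and $W$. It is an interval containing $z_i$.

\begin{lemma}\label{lm:lambda}
There are constants $\lambda_i$ with $v_i=\lambda_iu_i$ on $\Theta_i$. They can be
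taken positive, except that $\lambda_1=0$ in the mixed case.
\end{lemma}

\begin{proof}
In the mixed case this holds by the definition of $v$. In the cardinal case, put
$\lambda_i=1$ if $\Theta_i=\{z_i\}$. Otherwise take $i=1$ and a nontrivial closed
interval $I\subset\Theta_1$. There are boxes $I\times J\subset S$ and
$I\times J'\subset W$. For small $\eta$, an $\eta$-reversal for $u_1,v_1$ in $I$
would give, by \eqref{eq:rod}, $ap\prec bq$ and $cp\succ dq$ in $S$, and
$ar\succ bs$ and $cr\prec ds$ in $W$. This contradicts \ax4(c), so
Lemma~\ref{lm:affine} applies. For $i=2$ use \ax4(b).
\end{proof}

\section{The intersection of the regions}
\label{sec:theta}

Define a scale $\phi_i$ on $K_i$ as follows. In the cardinal case it is $u_i$ on the
projection of $S$ and $v_i/\lambda_i$ on the projection of $W$. In the mixed case it
is $u_i$. Then
\[
U=\phi_1+\phi_2\ \text{ on }S,\qquad
U=\lambda_1\phi_1+\lambda_2\phi_2\ \text{ on }W .
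\]
Both formulas hold on $\Theta\cap K$, and so
\begin{equation}\label{eq:key}
(1-\lambda_1)\,\phi_1(x_1)=(\lambda_2-1)\,\phi_2(x_2)\qquad(x\in\Theta\cap K).
\end{equation}

Suppose that $\lambda_i=1$ for some $i$, and let $j$ be the other index. By
\eqref{eq:key}, either $\lambda_j=1$ or $\Theta_j=\{z_j\}$. In the cardinal case we
get $\lambda_j=1$ either way. Then $U=\phi_1+\phi_2$ on $K$, and we take
$f_i=\phi_i$ and $\alpha=\beta=\frac12$. In the mixed case the situation cannot
occur, because $\lambda_1=0$ and $\Theta_1$ contains every interior $a<z_1$.

Suppose now that $\lambda_1\ne1$ and $\lambda_2\ne1$. The numbers $\phi_i(w_i)$ are
nonnegative and not both zero, so by \eqref{eq:key} both are positive. Put
$f_i=\phi_i/\phi_i(w_i)$. Dividing \eqref{eq:key} by its instance at $w$ gives
\[
f_1(x_1)=f_2(x_2)\qquad(x\in\Theta\cap K).
\]
On each of $S$ and $W$, the function $U/U(w)$ is a combination of $f_1$ and $f_2$
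with nonnegative weights. Evaluating at $w$ shows that the weights add up to $1$.
The weight of $f_1$ is $\alpha=\phi_1(w_1)/U(w)\in(0,1)$ on $S$, and
$\beta=\lambda_1\alpha\ne\alpha$ on $W$.

Let $x\in S$. The north-west corner of $x$ and $z$ lies in $W$. So
Lemma~\ref{lm:regions}(b) gives $t\in\Theta\cap K$ with $x\in\SE_t$, and
$f_1(x_1)\ge f_1(t_1)=f_2(t_2)\ge f_2(x_2)$. Symmetrically, $f_1(x_1)\le f_2(x_2)$
on $W$. Therefore $U/U(w)=C_\nu(f_1,f_2)$ on $K$.

\section{Extending the value functions}
\label{sec:extend}

\subsection{The cardinal case}

Here $K=X^\circ$. Lemma~\ref{lm:add} defines $u_1,u_2$ on the whole cone $\SE_z$ and
$v_1,v_2$ on the whole cone $\NW_z$, with finite values at any endpoints. On each
side of $z_i$, the function $f_i$ is a positive multiple of $u_i$ or of $v_i$. So it
has a finite limit at each endpoint of $X_i$, and extends to a scale on $X_i$. By
Lemma~\ref{lm:cont}, $C_\nu(f_1,f_2)$ represents $\cgeq$ on $X$. Axiom \ax{10} has
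not been used.

\subsection{The mixed case}

As above, the cone $\SE_z$ gives finite limits at a greatest element of $X_1$ and at
a least element of $X_2$. The other two directions need \ax{10}(b).

Suppose that $K_1$ has a lower bound in $X_1$, but that $f_1$ is unbounded below.
Every column of $K$ meets $S$, where $f_2\le f_1$, so $f_2$ is unbounded below too.
Fix $c>d$ in $K_1$. Given $a<d$ in $K_1$, choose $q\in K_2$ with $f_2(q)<f_1(a)$. By
solvability there is $p<q$ in $K_2$ with $cp\sim dq$. As in the proof of
Lemma~\ref{lm:add}, the standard sequence $c,d,\dots$ defined by $p,q$ continues,
with constant $f_1$-steps, to within one step of $a$. Its points are interior, and
lie outside $\NW$ because $f_1>f_2$ at each of them. As $f_1(a)\to-\infty$ the
lengths are unbounded, contrary to \ax{10}(b). So $f_1$ is bounded below if $X_1$
has a least element. Every row of $K$ also meets $S$, so the mirror argument shows
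that $f_2$ is bounded above if $K_2$ has an upper bound in $X_2$.

Let $T=X_2^\circ\setminus K_2$, and suppose that $T$ is not empty. Then
$M=\sup f_2$ is finite and is not attained. All interior points of the rows $t\in T$
lie in $\NW$. So every column of $K$ meets $\Theta\cap K$, and hence $f_1<M$. It
also follows that the interior points of one such row are indifferent to each other,
and are preferred to all points of $K$ and of the lower rows in $T$. By solvability,
$t\mapsto z_1t$ maps $T$ increasingly onto an interval of $X/{\sim}$. So \ax{10}(a)
gives a bounded scale on $T$. Shift it to have infimum $M$, and use it to extend
$f_2$. Since $\beta=0$, we have $C_\nu(f_1(a),f_2(t))=f_2(t)$ for $a\in K_1$ and
$t\in T$. Thus $C_\nu(f_1,f_2)$ represents $\cgeq$ on $X^\circ$.

Whether or not $T$ is empty, each $f_i$ is now a scale on $X_i^\circ$ with finite
limits at the endpoints of $X_i$. Extend it by these limits and apply
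Lemma~\ref{lm:cont}. This completes the proof of existence.

\section{Uniqueness}
\label{sec:uniq}

Let $(\mu,g_1,g_2)$ be any representation, with weights $\alpha',\beta'$, and put
$G=C_\mu(g_1,g_2)$. Value functions are strictly increasing, because $a>b$ means
that $ap\succ bp$ for some $p$. This gives the functions $\psi_i$. If $x$ is
interior and $g_1(x_1)\le g_2(x_2)$, then $G$ is a weighted sum on $\NW_x$. Triple
cancellation holds there, so $x\in\NW$. Hence, on $X^\circ$,
\begin{equation}\label{eq:g}
g_1>g_2\ \text{ outside }\NW,\qquad g_1<g_2\ \text{ outside }\SE .
\end{equation}

Now let $(\nu,f_1,f_2)$ be the representation constructed above, and put
$F=C_\nu(f_1,f_2)$. If $\nu$ is additive, its weights are $\frac12$, and part~1 is
the uniqueness statement of Theorem~A. Assume that $\nu$ is not additive. By
construction, on $X^\circ$,
\begin{equation}\label{eq:sides}
f_1\ge f_2\ \text{ on }\SE,\qquad f_1\le f_2\ \text{ on }\NW .
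\end{equation}

\paragraph{The capacity.}
Let $P=\{x\in X^\circ:f_1(x_1)>f_2(x_2)\}$. It is a nonempty union of south-east
cones of $X^\circ$. By \eqref{eq:g} and \eqref{eq:sides}, $g_1>g_2$ on $P$, so both
$F$ and $G$ are weighted sums on $P$. In each of them a weight vanishes exactly when
its coordinate is inessential on $P$. Thus $\alpha'=\alpha$ if $\alpha\in\{0,1\}$.

Let $\alpha\in(0,1)$. Then $\alpha'\in(0,1)$. Apply Theorem~A to the cones that make
up $P$, any two of which overlap in a third. It gives $g_i=\kappa_if_i+\gamma_i$ on
the projections of $P$, where $\kappa_i>0$ and
\[
\frac{\alpha'\kappa_1}{(1-\alpha')\kappa_2}=\frac{\alpha}{1-\alpha}.
\]
Let $t$ be $z$ or $w$. The projections of $P$ are open and contain $t_1$ and $t_2$
respectively, so $g_1$ is continuous at $t_1$. By \eqref{eq:g} and \eqref{eq:sides},
$g_1(a)-g_2(t_2)$ is positive for interior $a>t_1$ and negative for interior
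$a<t_1$. So $g_1(t_1)=g_2(t_2)$. As $f_i(z_i)=0$ and $f_i(w_i)=1$, we obtain
\[
\gamma_1=\gamma_2=g_1(z_1)=:\gamma,\qquad
\kappa_1=\kappa_2=g_1(w_1)-g_1(z_1)=:\kappa ,
\]
and hence $\alpha'=\alpha$. The same argument on $\{f_1<f_2\}$ gives
$\beta'=\beta$. If $\beta\in(0,1)$, it yields the same constants $\kappa,\gamma$.
In particular $\mu=\nu$.

\paragraph{Parts 2--4.}
Let $\alpha\in(0,1)$. We claim that $g_i=\kappa f_i+\gamma$ on the projections of
$\{x\in X:f_1(x_1)>f_2(x_2)\}$. By continuity of the $f_i$, their interior elements
belong to the projections of $P$. So let $e$ be an endpoint, say of $X_1$, with
$f_1(e)>f_2(p)$ for some $p$, which we may take interior. Choose interior $q<p<r$
close to $p$, and then an interior $a$ close to $e$, so that $ar\in P$ and
$F(aq)<F(ep)<F(ar)$. By solvability, $ep\sim y$ for some $y\in P$. Then
\[
C_\nu(g_1(e),g_2(p))=G(y)=\kappa F(ep)+\gamma
=C_\nu(\kappa f_1(e)+\gamma,\,g_2(p)).
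\]
The function $C_\nu(\cdot,g_2(p))$ is nondecreasing, and is strictly increasing from
$g_2(p)$ on. Since $\kappa f_1(e)+\gamma>g_2(p)$, it follows that
$g_1(e)=\kappa f_1(e)+\gamma$. The claim is proved, and it is part~4. Its
counterpart for $\beta\in(0,1)$ is part~3. Together they give part~2, because the
two sets of projections cover each $X_i$.

\paragraph{Part 5.}
Consider the minimum. Let $f_1(a)=f_2(p)$, where, say, $a$ is not greatest. Take
$b>a$ and $q$ with $bq\succ aq$. This forces $f_2(q)>f_1(a)$, so $q>p$ and
$bp\sim ap\sim aq$. If $g_1(a)<g_2(p)$ we would have $bp\succ ap$, and if
$g_1(a)>g_2(p)$ we would have $aq\succ ap$. So $g_1(a)=g_2(p)$. The converse follows
by exchanging $f$ and $g$, and the case of the maximum by reversing $\cgeq$.

\section{Necessity of the added condition}
\label{sec:nec}

Let $(\mu,g_1,g_2)$ be any representation, and let $G$ be as above. Choose a
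countable $D\subset X$ such that $G(D)$ is dense in $G(X)$. By order density, $D$
satisfies \ax{10}(a).

Consider a standard sequence as in \ax{10}(b), say on $X_1$. The proof of
\eqref{eq:g} used only the existence of a representation. By \eqref{eq:g}, $G$ is a
single weighted sum $\omega g_1+(1-\omega)g_2$ on all the points of the sequence.
Hence
\[
\omega\,\bigl(g_1(a_k)-g_1(a_{k+1})\bigr)=(1-\omega)\bigl(g_2(q)-g_2(p)\bigr)
\]
for every $k$. Since $p\ne q$, we have $\omega\ne0$. So all steps have the same
$g_1$-length $|g_1(c)-g_1(d)|>0$, and there are at most
$|g_1(a)-g_1(b)|/|g_1(c)-g_1(d)|$ of them. This proves \ax{10}(b) and completes the
proof of Theorem~\ref{th:main}. \qed

\begin{thebibliography}{99}

\bibitem[Bleichrodt et al.(2008)]{bleichrodt}
H.~Bleichrodt, K.~Rohde and P.~Wakker (2008). Combining additive representations on
subsets into an overall representation. \emph{Journal of Mathematical Psychology}
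52, 304--310.

\bibitem[Chateauneuf and Wakker(1993)]{chateauneuf}
A.~Chateauneuf and P.~Wakker (1993). From local to global additive representation.
\emph{Journal of Mathematical Economics} 22, 523--545.

\bibitem[Gilboa(1987)]{gilboa}
I.~Gilboa (1987). Expected utility with purely subjective non-additive
probabilities. \emph{Journal of Mathematical Economics} 16, 65--88.

\bibitem[K\"obberling and Wakker(2003)]{kobberling}
V.~K\"obberling and P.~Wakker (2003). Preference foundations for nonexpected
utility: a generalized and simplified technique. \emph{Mathematics of Operations
Research} 28, 395--423.

\bibitem[Krantz et al.(1971)]{klst}
D.~H. Krantz, R.~D. Luce, P.~Suppes and A.~Tversky (1971). \emph{Foundations of
Measurement, Vol.~I}. Academic Press.

\bibitem[Quiggin(1982)]{quiggin}
J.~Quiggin (1982). A theory of anticipated utility. \emph{Journal of Economic
Behavior and Organization} 3, 323--343.

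\bibitem[Schmeidler(1989)]{schmeidler}
D.~Schmeidler (1989). Subjective probability and expected utility without
additivity. \emph{Econometrica} 57, 571--587.

\bibitem[Timonin(2015)]{timonin15}
M.~Timonin (2015). Axiomatization of the Choquet integral for 2-dimensional
heterogeneous product sets. arXiv:1507.04167.

\bibitem[Timonin(2016)]{timonin16}
M.~Timonin (2016). Conjoint axiomatization of the Choquet integral for heterogeneous
product sets. arXiv:1603.08142.

\bibitem[Wakker(1991)]{wakker}
P.~Wakker (1991). Additive representations on rank-ordered sets. I. The algebraic
approach. \emph{Journal of Mathematical Psychology} 35, 501--531.

\end{thebibliography}
\end{document}
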